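\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
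\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Exact convergence rates in $\ell^1$-regularization with rough wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal convergence rates for $\ell^1$-regularization in a wavelet basis are known if the regularity of the wavelet exceeds the smoothing order of the forward operator. We show that the wavelet only has to be smooth enough for the penalty. Consider a compactly supported orthonormal wavelet with H\"older exponent $\sigma\geq0$, a penalty with the weights of $B^r_{1,1}$, and a finitely smoothing operator of any order. If $r>-\sigma$, then for every solution the error has exactly the same order as for a diagonal operator. If $r<-\sigma$, the method fails to converge for some sparse solutions. For the Haar basis we also settle the limiting case $r=0$ in all dimensions. There the method is order optimal on Besov-type balls if and only if the smoothing order is less than one, and we find the exact rates. This case answers a question of Flemming and Gerth.
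\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 42C40

\section{Introduction}

Minimizers $\xad$ of
\begin{equation}\label{eq:tikh}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_1\to\min_{x\in\ell^1},\qquad 1<p<\infty,\quad\alpha>0,
\end{equation}
are widely used to approximate a solution $\xdag\in\ell^1$ of an ill-posed linear equation $Ax=y$ in a Banach space $Y$ from data with $\|y-\yd\|_Y\leq\delta$ (cf.~\cite{DDD04}). Typically $A=\tilde AL$, where $L$ synthesizes a function of $d$ variables from weighted wavelet coefficients and $\tilde A$ smoothes by $a>0$ derivatives. The usual weights make the penalty equal to the sequence norm associated with the Besov space $B^r_{1,1}$. The plain $\ell^1$-norm of the orthonormal coefficients corresponds to $r=d/2$.

Convergence rates for non-sparse solutions were obtained in \cite{BFH13} for bases which lie in the range of the adjoint operator. Flemming and Hegland \cite{FH15} observed that this excludes as simple a pair as the Haar basis and the integration operator, and they proved a rate for that pair by means of approximate inverses. Their assumption was relaxed in \cite{FHV16}, and Flemming and Gerth \cite{FG18} showed that injectivity and weak$^*$-to-weak continuity suffice for some rate to hold. These results are upper bounds. They involve constants $\gamma_n$, in general not explicit, which depend on a parameter $\mu\in(0,1)$. Whether $\mu$ affects the growth of $\gamma_n$ is posed as an open problem in \cite[Section~5]{FG18}.

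Optimal rates and maximal sets for H\"older rates are due to Hohage and Miller \cite{HM19,MH21}; see \cite{RBHR26} for a statistical version. That theory needs wavelets of regularity greater than $a$. For the Haar basis this means $a<1/2$, which rules out both integration and the Radon transform, although Haar wavelets are in practical use for tomography (cf.~\cite{PRBS17}).

In this article we determine what a lack of basis smoothness costs. The answer depends on the H\"older exponent $\sigma\geq0$ of the wavelet and on $r$.
\begin{itemize}
\item For $r>-\sigma$ it costs only a constant factor. For every $\xdag\in\ell^1$ the error is bounded from above and from below by one explicit function, the same as for a diagonal operator (Theorem~\ref{th:main}). This covers the plain $\ell^1$-penalty for all our wavelets and all $a>0$.
\item For $r<-\sigma$ there are sparse solutions which are not recovered even from exact data (Theorem~\ref{th:fail}).
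\item For the Haar basis and $r=0$ the method loses order optimality precisely if $a\geq1$. We compute the exact rates (Theorem~\ref{th:crit}) and the growth of $\gamma_n$, which does depend on $\mu$ (Theorem~\ref{th:gamma}).
\end{itemize}

\section{Smooth wavelets and a counter example}

Let $\psi^0$ and $\psi^1$ be the scaling function and the wavelet of an orthonormal multiresolution analysis of $L^2(\R)$. We assume that both are real, bounded and compactly supported, with $\int\psi^0=1$ (cf.~\cite{Dau92}). Let $N\in\N$ be the exact number of vanishing moments of $\psi^1$ and set
$$\sigma:=\sup\{q\geq0:\psi^0\in C^q\}.$$
Here $C^q$ is the H\"older space, and $C^0$ is to be read as $L^\infty$. As a finite combination of the functions $\psi^0(2\cdot-k)$, the wavelet is at least as smooth as $\psi^0$.

For $\eta\in\{0,1\}^d$ put $\psi^\eta(t):=\prod_i\psi^{\eta_i}(t_i)$. For $\lambda=(j,k,\eta)$ with $j\in\N_0$, $k\in\Z^d$, and $\eta\neq0$ unless $j=0$, we write
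$$|\lambda|:=j,\qquad\psi_\lambda:=\psi^\eta(2^j\cdot-k),\qquad c_\lambda(u):=2^{jd}\la u,\psi_\lambda\ra .$$
Let $\cI$ be the set of those $\lambda$ with $k\in\{0,\ldots,2^j-1\}^d$. We treat two settings at once.
\begin{itemize}
\item[(P)] $\Omega=(\R/\Z)^d$, and compactly supported functions on $\R^d$ are transferred to $\Omega$ by periodization. Here $H^q:=H^q(\Omega)$ and $\cD:=C^\infty(\Omega)$.
\item[(H)] $\Omega=(0,1)^d$ with the Haar wavelet, so that $N=1$ and $\sigma=0$. Functions are extended by zero, $H^q:=H^q(\R^d)$ and $\cD:=C_c^\infty(\Omega)$.
\end{itemize}
In both cases $\{2^{|\lambda|d/2}\psi_\lambda\}_{\lambda\in\cI}$ is an orthonormal basis of $L^2(\Omega)$. Sequences are indexed by $\cI$. We denote the unit sequences by $e^{(\lambda)}$ and the projection onto the levels $|\lambda|<J$ by $P_J$, and we set $Q_J:=I-P_J$. For finitely supported $x$ define
$$Lx:=\sum_{\lambda\in\cI}2^{(d-r)|\lambda|}x_\lambda\psi_\lambda,\qquad Ax:=\tilde ALx.$$
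Thus $\|x\|_1$ is the $\ell^1$-norm of the orthonormal coefficients of $Lx$ with weights $2^{(r-d/2)|\lambda|}$.

We write $\lesssim$ and $\asymp$ for estimates up to constants. These may depend on the setting and on fixed parameters, but not on $\delta$, on levels, or on the sequences and functions being estimated. The following assumption is in force throughout.

\begin{assumption}\label{as:op}
The operator $\tilde A:L^2(\Omega)\to Y$ is linear, and for some $a>0$
\begin{equation}\label{eq:op}
|\la f,g\ra|\lesssim\|\tilde Af\|_Y\|g\|_{H^a},\qquad\|\tilde Af\|_Y\lesssim\|f\|_{H^{-a}}
\end{equation}
for all $f\in L^2(\Omega)$ and $g\in\cD$. Moreover, $\kappa:=a+r-d/2>0$ and $r>-N$.
\end{assumption}

Condition \eqref{eq:op} holds whenever $\|\tilde Af\|_Y\asymp\|f\|_{H^{-a}}$. This is the case for inverses of elliptic operators of order $a$ on the torus, and for the Radon transform with $a=(d-1)/2$ (see \cite[Theorem~II.5.1]{Nat86}). Integration by parts shows that \eqref{eq:op} also holds in setting (H) with $a=d=1$ for the integration operator $(\tilde Af)(t)=\int_0^tf$ into $L^2(0,1)$. The condition $\kappa>0$ is the one used in \cite{MH21}, and $r>-N$ is void for $r\geq0$.

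Proposition~\ref{pr:T} will show that $A$ extends to $\ell^1$ with $\|Ae^{(\lambda)}\|_Y\to0$. By standard arguments \eqref{eq:tikh} then has minimizers, and their residual depends continuously on $\alpha$. Fix $\tau>1$. The \emph{discrepancy principle} chooses $\alpha$ with $\delta\leq\|A\xad-\yd\|_Y\leq\tau\delta$. If $\|\yd\|_Y\leq\tau\delta$, it takes $\alpha$ so large that $\xad=0$.

\begin{definition}
Let $E^+(\xdag,\delta)$ be the supremum of $\|\xad-\xdag\|_1$ over all data with $\|\yd-A\xdag\|_Y\leq\delta$ and all minimizers obeying the discrepancy principle. Let $E^-(\xdag,\delta)$ be the supremum, over the same data, of the infimum of $\|\xad-\xdag\|_1$ over all $\alpha>0$ and all minimizers.
\end{definition}

Clearly $E^-\leq E^+$, and a lower bound for $E^-$ applies to every parameter choice. We shall often use that minimizers satisfy
\begin{equation}\label{eq:min}
\|Ax-\yd\|_Y\leq\|A\xad-\yd\|_Y\quad\Longrightarrow\quad\|\xad\|_1\leq\|x\|_1.
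\end{equation}
In particular, the discrepancy principle yields
\begin{equation}\label{eq:dp}
\|\xad\|_1\leq\|\xdag\|_1,\qquad\|A\xad-A\xdag\|_Y\leq(1+\tau)\delta.
\end{equation}

Define the diagonal operator $D$ by $[Dx]_\lambda:=2^{-\kappa|\lambda|}x_\lambda$. The analysis in \cite{MH21} rests on the equivalence
\begin{equation}\label{eq:diag}
\|Ax\|_Y\asymp\|Dx\|_2,
\end{equation}
which is available if the wavelets characterize $H^{-a}$. For rough wavelets the data need not control even a single coefficient.

\begin{example}[dipoles]\label{ex:dipole}
In setting (H) let
$$f_m(t):=2^m\bigl(\one_{(1/2,\,1/2+2^{-m})}-\one_{(1/2-2^{-m},\,1/2)}\bigr)(t_1),\qquad m\in\N.$$
For the integration operator we have $\|\tilde Af_m\|_Y\lesssim2^{-m/2}$, whereas $\la f_m,\psi^1\ra=-2$ for all $m$. Hence \eqref{eq:diag} is violated, and so is the range condition of \cite{BFH13}.
\end{example}

\section{Exact rates if the wavelet is smooth enough for the penalty}\label{sc:main}

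We show that each half of \eqref{eq:diag} becomes true after a small perturbation of the identity on $\ell^1$. One perturbation uses coarser levels to create vanishing moments. The other uses finer levels to create smoothness.

Fix an integer $M\geq\max\{2a,N+1\}$ and let $\Pi$ be the space of polynomials of total degree less than $M$. The first lemma contains two standard multilevel estimates.

\begin{lemma}\label{le:scales}
\begin{itemize}
\item[(i)] Fix one of the signs $\pm$. If finitely many functions $f_j$, $j\geq0$, satisfy $\|f_j\|_{L^2}\leq b_j$ and $\|f_j\|_{H^{\pm M}}\leq2^{\pm Mj}b_j$, then $\|\sum_jf_j\|_{H^{\pm a}}^2\lesssim\sum_j4^{\pm aj}b_j^2$.
\item[(ii)] Let finitely many $f_{j,k}\in L^2(\R^d)$ be orthogonal to $\Pi$ and supported in balls of radius $\cO(2^{-j})$. Assume that these balls lie in a fixed bounded set and have bounded overlap for each $j$. Then $\|\sum f_{j,k}\|_{H^{-a}}^2\lesssim\sum4^{-aj}\|f_{j,k}\|_{L^2}^2$.
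\end{itemize}
\end{lemma}

\begin{proof}
Interpolation gives $\|f_j\|_{H^{\pm2a}}\leq4^{\pm aj}b_j$. We use $|\la f,g\ra_{H^{\pm a}}|\leq\|f\|_{H^{\pm2a}}\|g\|_{L^2}$ in the more favorable order and obtain
$$|\la f_i,f_j\ra_{H^{\pm a}}|\leq2^{-a|i-j|}\,2^{\pm ai}b_i\,2^{\pm aj}b_j.$$
Summation proves (i). For (ii) let $f_j:=\sum_kf_{j,k}$ and $b_j^2:=\sum_k\|f_{j,k}\|_{L^2}^2$. Then $\|f_j\|_{L^2}\lesssim b_j$. Subtracting from $g$ its best approximation in $\Pi$ on each ball gives $|\la f_j,g\ra|\lesssim2^{-Mj}b_j\|g\|_{H^M}$, so (i) applies.
\end{proof}

\begin{proposition}\label{pr:T}
The operators $L:\ell^1\to H^{-a}$ and $A:\ell^1\to Y$ are compact, and $\|Ae^{(\lambda)}\|_Y\to0$ as $|\lambda|\to\infty$. There is an operator $T$ on $\ell^1$ which leaves the range of each $P_J$ invariant and satisfies
$$\|T-I\|_{\ell^1\to\ell^1}\leq\tfrac12,\qquad\|ATx\|_Y\lesssim\|Dx\|_2.$$
\end{proposition}

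\begin{proof}
Let $\Pi_0\subseteq\Pi$ consist of the polynomials having degree less than $N$ in each variable. We claim that $\Pi_0$ is the joint kernel in $\Pi$ of the functionals
\begin{equation}\label{eq:func}
\la\,\cdot\,,\psi^\eta(\cdot-k)\ra,\qquad\eta\neq0,\quad k\in\{0,\ldots,M-1\}^d.
\end{equation}
They all vanish on $\Pi_0$. Suppose that $q$ is in the joint kernel and has degree at least $N$ in $t_1$, say. Let $\eta=(1,0,\ldots,0)$. The polynomial $z\mapsto\la q(\cdot+z),\psi^\eta\ra$ vanishes on $\{0,\ldots,M-1\}^d$ and hence identically. So all derivatives of $q$ are orthogonal to $\psi^\eta$. Among the monomials $t^m$ of $q$ with $m_1\geq N$ take one of maximal total degree. Then $\partial^{m-N\eta}q$ is a nonzero multiple of $t_1^N$ plus terms of degree less than $N$ in $t_1$. This is not orthogonal to $\psi^\eta$, and the claim follows.

Fix $l\in\N$. Let $\lambda=(j,k,\eta)\in\cI$ with $j\geq l+M$, and put $i:=j-l$. Choose a block $k'+\{0,\ldots,M-1\}^d\subseteq\{0,\ldots,2^i-1\}^d$ containing $\lfloor2^{-l}k\rfloor$. The functional $q\mapsto c_\lambda(q(2^i\cdot-k'))$ on $\Pi$ vanishes on $\Pi_0$, and by Taylor's formula its norm is $\cO(2^{-lN})$. It is therefore a combination of the functionals \eqref{eq:func} with coefficients of this size. In other words, there are numbers $b_{\lambda'}$, indexed by the wavelets of level $i$ in the block, such that $\sum|b_{\lambda'}|\leq C2^{-lN}$ with $C$ independent of $l$ and
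$$2^{jd}\psi_\lambda-\sum_{\lambda'}b_{\lambda'}2^{id}\psi_{\lambda'}\perp\Pi.$$
Set $Te^{(\lambda)}:=e^{(\lambda)}-2^{-rl}\sum b_{\lambda'}e^{(\lambda')}$, and let $Te^{(\lambda)}:=e^{(\lambda)}$ for the finitely many remaining $\lambda$. Since $r>-N$, we can fix $l$ such that $\|T-I\|\leq C2^{-l(N+r)}\leq\frac12$.

For $j\geq l+M$ the function $LTe^{(\lambda)}$ is $2^{-rj}$ times the function displayed above. It is supported within distance $\cO(2^{-j})$ of $2^{-j}k$ and has $L^2$-norm $\cO(2^{(d/2-r)j})$. Lemma~\ref{le:scales}(ii) gives $\|LTx\|_{H^{-a}}\lesssim\|Dx\|_2$ for finitely supported $x$.

Now $T$ is invertible on $\ell^1$ and on the range of each $P_J$, and $D:\ell^1\to\ell^2$ is compact. So $L$ has a compact extension. For smooth $g$ we have $|\la Le^{(\lambda)},g\ra|=\cO(2^{-(r+N)|\lambda|})$, and compactness yields $Le^{(\lambda)}\to0$ in $H^{-a}$. The assertions on $A$ follow from \eqref{eq:op}.
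\end{proof}

\begin{remark}\label{re:flat}
For $s>0$ consider the class
$$\cM_s:=\{x\in\ell^1:\|Q_Jx\|_1\leq2^{-sJ}\text{ for all }J\in\N_0\},$$
which corresponds to a ball in the sequence space of $B^{r+s}_{1,\infty}$. Let $z^{(J)}$ be the image under $T$ of the sequence which equals $2^{-Jd}$ on level $J-1$ and zero elsewhere. Then
\begin{equation}\label{eq:flat}
Q_Jz^{(J)}=0,\qquad\|z^{(J)}\|_1\asymp1,\qquad\|Az^{(J)}\|_Y\lesssim2^{-(a+r)J}.
\end{equation}
Small fixed multiples of $\pm2^{-sJ}z^{(J)}$ lie in $\cM_s$, and both are compatible with $\yd=0$ if $\delta\geq2^{-(s+a+r)J}$. Hence no reconstruction method has a worst case error on $\cM_s$ of smaller order than $\delta^{s/(s+a+r)}$. The same lower bound holds for $\sup_{\cM_s}E^-$.
\end{remark}

The second perturbation replaces the wavelet by a nearby smooth function. Perturbations of this kind are a known means of constructing bases, see \cite{GZ97} for the Haar function and \cite{Pet00} for smooth wavelets. Here the distance has to be measured in a norm adapted to the penalty.

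\begin{definition}
For functions on $\R^d$ let $|u|_\rho:=\sup_\lambda2^{-\rho|\lambda|}|c_\lambda(u)|$, where $k$ ranges over all of $\Z^d$. We call the wavelet \emph{$\rho$-approximable} if there is a bounded open set $U$ such that every $\psi^\eta$ is a limit of functions from $C_c^\infty(U)$ with respect to $|\cdot|_\rho$. In setting (H) we require $U=(0,1)^d$.
\end{definition}

\begin{lemma}\label{le:approx}
The wavelet is $\rho$-approximable for all $\rho>\max\{-\sigma,-N\}$.
\end{lemma}

\begin{proof}
If $\rho>0$ let $q:=0$. Otherwise choose a non-integer $q$ with $-\rho<q<\min\{\sigma,N\}$. Mollification, preceded by a cut-off in setting (H), gives $g_n\in C_c^\infty(U)$ which are bounded in $C^q$ and converge to $\psi^\eta$ in $L^1$. Then
$$|c_\lambda(g_n-\psi^\eta)|\lesssim\min\bigl\{2^{-q|\lambda|},\,2^{d|\lambda|}\|g_n-\psi^\eta\|_{L^1}\bigr\},$$
and $\rho+q>0$ implies $|g_n-\psi^\eta|_\rho\to0$.
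\end{proof}

\begin{proposition}\label{pr:G}
Let the wavelet be $\rho$-approximable for some $\rho\in(-N,r)$. Then for each $c\in(0,1)$ there are $g^\eta\in C_c^\infty(U)$ such that the operator
$$[Gx]_\lambda:=2^{r|\lambda|}\la Lx,g_\lambda\ra,\qquad g_\lambda:=g^\eta(2^j\cdot-k),$$
satisfies
$$\|G-I\|_{\ell^1\to\ell^1}\leq c,\qquad\|DGx\|_2\lesssim\|Ax\|_Y.$$
\end{proposition}

\begin{proof}
Let $V_j$ be the closed span of the functions $\psi^{(0,\ldots,0)}(2^j\cdot-k)$, $k\in\Z^d$. We first show that for every $\varepsilon>0$ we can achieve
$$|g^\eta-\psi^\eta|_\rho\leq\varepsilon\quad\text{and}\quad g^\eta-\psi^\eta\perp V_0.$$
The map which sends $g\in C_c^\infty(U)$ to its orthogonal projection onto $V_0$ has finite-dimensional range. By approximability this range contains the projection of $\psi^\eta$. We correct the approximations by means of a fixed linear right inverse of the map. The corrections tend to zero in a finite-dimensional subspace of $C_c^\infty(U)$, on which $|\cdot|_\rho$ is finite because $\rho>-N$. This gives both properties.

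Let $|\lambda|=j$ and $|\lambda'|=i$. The matrix entries of $G-I$ are
$$[(G-I)e^{(\lambda')}]_\lambda=2^{-r(i-j)}c_{\lambda'}(g_\lambda-\psi_\lambda).$$
Consider them first on $\R^d$. They vanish for $i<j$, since then $\psi_{\lambda'}\in V_j$. For $i\geq j$ they are bounded by $\varepsilon2^{(\rho-r)(i-j)}$, by scaling. Given $\lambda'$ and $j\leq i$, the number of nonzero entries is bounded in terms of $U$ and the wavelet. Thus every absolute column sum is at most $C\varepsilon\sum_{n\geq0}2^{(\rho-r)n}$, with $C$ independent of $\varepsilon$. Periodization only adds up entries within a column. So the first assertion holds for small $\varepsilon$, which we now fix.

For finitely supported $x$ and $z$ we have $\la z,DGx\ra=\la Lx,g\ra$ with
$$g:=\sum_\lambda z_\lambda2^{(d/2-a)|\lambda|}g_\lambda\in\cD.$$
Lemma~\ref{le:scales}(i), applied to the levels of this sum, gives $\|g\|_{H^a}\lesssim\|z\|_2$. The second assertion follows from \eqref{eq:op} and extends to $\ell^1$ by continuity.
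\end{proof}

The operator $G$ plays the role of the composition of $A$ with the approximate inverses in \cite{FH15}. It serves all truncation levels at once, and it obeys the $\ell^2$-estimate which vaguelettes provide for smooth wavelets (cf.~\cite{Don95}).

For finite $S\subset\cI$ put $\nu(S):=\sum_{\lambda\in S}4^{\kappa|\lambda|}$, and define the concave function
\begin{equation}\label{eq:phi}
\varphi(\delta):=\inf_{S\text{ finite}}\Bigl(\sum_{\lambda\notin S}|\xdag_\lambda|+\delta\,\nu(S)^{1/2}\Bigr).
\end{equation}
It depends on $\xdag$ and $D$ only.

\begin{theorem}\label{th:main}
Let $r>-\sigma$. For each $\beta\in(0,1)$ there is a constant $C_\beta$ such that
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\leq\|x\|_1-\|\xdag\|_1+C_\beta\,\varphi(\|Ax-A\xdag\|_Y)
\end{equation}
for all $x,\xdag\in\ell^1$. Moreover,
$$E^-(\xdag,\delta)\asymp E^+(\xdag,\delta)\asymp\varphi(\delta)$$
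for all $\xdag\in\ell^1$ and $\delta>0$, with constants independent of $\xdag$ and $\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:approx} we may apply Proposition~\ref{pr:G} with $c=(1-\beta)/2$. Let $h:=x-\xdag$ and let $S$ be finite. As in \cite[Lemma~5.1]{BFH13}, the triangle inequality gives
$$\|h\|_1-\|x\|_1+\|\xdag\|_1\leq2\sum_{\lambda\in S}|h_\lambda|+2\sum_{\lambda\notin S}|\xdag_\lambda|.$$
Furthermore,
$$\sum_{\lambda\in S}|h_\lambda|\leq c\|h\|_1+\sum_{\lambda\in S}|[Gh]_\lambda|\leq c\|h\|_1+\nu(S)^{1/2}\|DGh\|_2.$$
This proves \eqref{eq:vi}. Together with \eqref{eq:dp} and concavity we obtain $E^+\lesssim\varphi$.

For the lower bound we shrink $\xdag$, as in the proof of \cite[Lemma~13]{MH21}. For $t>0$ let
$$S_t:=\{\lambda:|\xdag_\lambda|>t4^{\kappa|\lambda|}\},\qquad h^{(t)}_\lambda:=\operatorname{sgn}(\xdag_\lambda)\min\{|\xdag_\lambda|,t4^{\kappa|\lambda|}\}.$$
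Then $S_t$ is finite, and
$$\|h^{(t)}\|_1=\sum_{\lambda\notin S_t}|\xdag_\lambda|+t\nu(S_t),\qquad\|Dh^{(t)}\|_2^2\leq t\|h^{(t)}\|_1.$$
Choosing $S=S_t$ in \eqref{eq:phi} shows $\varphi(\|Dh^{(t)}\|_2)\leq2\|h^{(t)}\|_1$. The norm $\|Dh^{(t)}\|_2$ takes all values in $(0,\|D\xdag\|_2)$, and $\varphi\leq\|\xdag\|_1$. Hence for each $\delta'>0$ either some $h=h^{(t)}$ or $h=\xdag$ satisfies $\|Dh\|_2\leq\delta'$ and $\|h\|_1\geq\varphi(\delta')/2$.

Take $\delta'\asymp\delta$ so small that $\|ATh\|_Y\leq\delta$, and let $\yd:=A(\xdag-Th)$. By \eqref{eq:min} every minimizer, for every $\alpha$, satisfies
$$\|\xad\|_1\leq\|\xdag-Th\|_1\leq\|\xdag-h\|_1+\tfrac12\|h\|_1=\|\xdag\|_1-\tfrac12\|h\|_1.$$
Therefore $\|\xad-\xdag\|_1\geq\varphi(\delta')/4\gtrsim\varphi(\delta)$.
\end{proof}

In particular, the spaces $k_q$ of \cite{MH21}, defined by the condition in (i) below, remain maximal for rough wavelets.

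\begin{corollary}\label{co:rates}
Let $r>-\sigma$.
\begin{itemize}
\item[(i)] For $q\in(0,1)$ we have $E^\pm(\xdag,\delta)=\cO(\delta^{\frac{2-2q}{2-q}})$ as $\delta\to0$ if and only if $\sup_{t>0}t^q\nu(S_t)<\infty$.
\item[(ii)] On $\cM_s$ the discrepancy principle attains the rate $\delta^{s/(s+a+r)}$, which is optimal among all methods.
\end{itemize}
\end{corollary}

\begin{proof}
If $\nu(S_t)=\cO(t^{-q})$, then $\sum_{\lambda\notin S_t}|\xdag_\lambda|\leq\int_0^t\nu(S_{t'})\,\mathrm dt'=\cO(t^{1-q})$. The choice $t=\delta^{2/(2-q)}$ gives the rate. Conversely, the rate implies $\varphi(\delta)\leq C\delta^{\frac{2-2q}{2-q}}$ for all $\delta>0$, since $\varphi$ is bounded. By the Cauchy--Schwarz inequality, $\|h\|_1\leq\varphi(\|Dh\|_2)$ whenever $|h_\lambda|\leq|\xdag_\lambda|$ for all $\lambda$. For $h_\lambda=t4^{\kappa|\lambda|}\one_{S_t}(\lambda)$ we get $t\nu(S_t)\leq C(t\nu(S_t)^{1/2})^{\frac{2-2q}{2-q}}$, that is, $\nu(S_t)=\cO(t^{-q})$.

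For (ii) take $S=\{|\lambda|<J\}$, which gives $\varphi(\delta)\lesssim2^{-sJ}+\delta2^{(a+r)J}$, and recall Remark~\ref{re:flat}.
\end{proof}

\begin{example}
The Haar basis with the integration operator and the plain $\ell^1$-penalty is the case $a=d=\kappa=1$, $r=1/2$. The function $f(t)=t$ has $2^j$ coefficients of order $2^{-3j/2}$ on level $j$. The function $\one_{(0,1/3)}$ has one coefficient of order $2^{-j/2}$. For both, the estimate in \cite[Section~4]{FH15} gives $\cO(\delta^{1/5})$. By Theorem~\ref{th:main} the exact rates are $\delta^{1/4}$ and $\delta^{1/3}$, respectively.
\end{example}

\section{Failure of convergence if the wavelet is too rough for the penalty}

The threshold in Theorem~\ref{th:main} cannot be lowered. The reason is that injectivity of $A$ implies approximability, by a Hahn--Banach argument as in \cite{FG18}, while approximability forces the wavelet to be smooth.

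\begin{theorem}\label{th:fail}
Let $r<-\sigma$. Then $A$ is not injective on $\ell^1$. There are $J\in\N$ and $\xdag=P_J\xdag\neq0$ such that, for the exact data $\yd=A\xdag$ and every $\alpha>0$, all minimizers satisfy
$$\|P_J(\xad-\xdag)\|_1\geq\tfrac12\|\xdag\|_1.$$
\end{theorem}

\begin{proof}
Suppose that $Lz=0$ for some $z\in\ell^1\setminus\{0\}$. Choose $J$ with $\|Q_Jz\|_1\leq\frac12\|P_Jz\|_1$ and put $\xdag:=P_Jz$. Then $A\xdag=A(-Q_Jz)$, and \eqref{eq:min} gives $\|\xad\|_1\leq\frac12\|\xdag\|_1$. It thus remains to find $z$.

In setting (H) we use the classical null series (cf.~\cite{Fab10}) whose partial sums are the functions $f_m$ from Example~\ref{ex:dipole}. The coefficient sequence of $f_{m+1}-f_m$ lives on level $m$ and has norm $2^{1+rm}$. As $r<0$, the coefficients of $f_m$ converge in $\ell^1$ to some $z\neq0$. Since $f_m\to0$ as distributions, $Lz=0$.

In setting (P) assume that $L$ is injective. Choose a non-integer $s$ with $\sigma<s<\min\{-r,\sigma+1\}$, and note that $s<N$. We show that the wavelet is $(-s)$-approximable.

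The map $g\mapsto(2^{s|\lambda|}c_\lambda(g))_{\lambda\in\cI}$ sends $\cD$ into $c_0$. If $x\in\ell^1$ annihilates its range, then $(2^{(s+r)|\lambda|}x_\lambda)_\lambda\in\ell^1$ lies in the kernel of $L$. So the range is dense in $c_0$. Fix $j_0$ and $k$ such that all functions $\psi^\eta(2^{j_0}\cdot-k)$, including $\eta=0$, are supported in $(0,1)^d$. Let $\chi\in C_c^\infty((0,1)^d)$ equal one on their supports. The periodization $f$ of any one of them has finitely many nonzero coefficients. Hence for each $\varepsilon>0$ there is $g\in\cD$ such that $u:=g-f$ satisfies $|c_\lambda(u)|\leq\varepsilon2^{-s|\lambda|}$ for all $\lambda$.

Put $q:=\max\{s-1,0\}$. The wavelets belong to $C^q$, so summing the expansion of $u$ gives $\|u\|_{C^q}\lesssim\varepsilon$. Regard $u$ as a periodic function on $\R^d$. Let $\psi_\lambda$ be a wavelet of level $j\geq1$ on $\R^d$, and let $t_0$ be a point of its support. On this support
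$$\chi u=\chi(t_0)u+(\chi-\chi(t_0))u_0+\cO(\varepsilon2^{-sj}),$$
where $u_0$ is the Taylor polynomial of $u$ at $t_0$ of degree $\lfloor q\rfloor$ if $s>1$, and $u_0=0$ if $s<1$. The second term has derivatives of size $\cO(\varepsilon)$ up to order $N$, so its coefficient is $\cO(\varepsilon2^{-Nj})$. Thus $|c_\lambda(\chi u)|\lesssim\varepsilon2^{-sj}$, and also $\|\chi u\|_{L^\infty}\lesssim\varepsilon$. Since $\chi u=\chi g-\psi^\eta(2^{j_0}\cdot-k)$, rescaling proves $(-s)$-approximability with $U=2^{j_0}(0,1)^d-k$.

Now take $s'\in(\sigma,s)$ and apply Proposition~\ref{pr:G} with $-s'$ in place of $r$. The adjoint $G^*$ is invertible on $\ell^\infty$ and is given by
$$[G^*\zeta]_{\lambda'}=2^{s'|\lambda'|}c_{\lambda'}\Bigl(\sum_\lambda\zeta_\lambda2^{-s'|\lambda|}g_\lambda\Bigr).$$
Therefore each of the above functions $f$ equals $\sum_\lambda\zeta_\lambda2^{-s'|\lambda|}g_\lambda$ for a bounded sequence $\zeta$. This series converges in $C^{q'}$ for all $q'<s'$. Taking $\eta=0$ and integrating out all variables but one, we obtain $\psi^0\in C^{q'}$ for some $q'>\sigma$. This contradicts the definition of $\sigma$.
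\end{proof}

\section{The limiting case: Haar wavelets with critical weights}

Throughout this section we are in setting (H) with $r=0$, and hence $a>d/2$. These are the weights of the $B^0_{1,1}$-penalty, which is order optimal for smooth wavelets by \cite{HM19}. Now $L$ maps $\ell^1$ into $L^1(\Omega)$, and
$$x_\lambda=\la Lx,\psi_\lambda\ra,\qquad\la Lx,g\ra=\sum_\lambda x_\lambda c_\lambda(g).$$
In view of \eqref{eq:op}, $A$ is injective. For $\mu>0$ let $\gamma_J(\mu)$ be the smallest constant such that
\begin{equation}\label{eq:gamma}
\|P_Jx\|_1\leq\mu\|Q_Jx\|_1+\gamma_J(\mu)\|Ax\|_Y\qquad\text{for all }x\in\ell^1.
\end{equation}
To describe its growth we set
\begin{gather*}
\theta:=\frac{2a-1}{\mu},\qquad\Lambda(\mu):=2^{(2^d-1)\theta}+(2^{d-1}-1)2^{-\theta},\\
Z_J(\mu):=\sum_{i=0}^J2^{id}\Lambda(\mu)^{J-i},\qquad\Gamma_J(\mu):=2^{(a-d/2)J}Z_J(\mu)^{1/2}.
\end{gather*}
The function $\Lambda$ has negative derivative and tends to $2^{d-1}$ as $\mu\to\infty$. We always have $\Gamma_J(\mu)\geq2^{aJ}$, and $\Gamma_J(\mu)\asymp2^{aJ}$ if $\Lambda(\mu)<2^d$.

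These quantities arise from the jumps of Haar polynomials. A cube of level $j$ is a dyadic cube in $\Omega$ of side length $2^{-j}$. For $\xi\in[-1,1]^{\cI}$ and $J\in\N$ consider
\begin{equation}\label{eq:u}
u:=\sum_{|\lambda|<J}\xi_\lambda\psi_\lambda,
\end{equation}
continued across the boundary of $\Omega$ by odd reflections. For each $(d-1)$-dimensional face $F$ of a cube of level $J$, let $v_F$ be half the jump of $u$ across $F$ in the direction of the increasing coordinate. We shall see that it takes about $|v_F|/\mu$ further levels to close this jump with Haar coefficients bounded by $\mu$.

\begin{lemma}\label{le:jumps}
\begin{itemize}
\item[(i)] We have $\sum_F2^{\theta|v_F|}\lesssim Z_J(\mu)$, uniformly in $\xi$ and for $\mu$ in compact subsets of $(0,\infty)$.
\item[(ii)] Let $\mu\leq1$ and $\Lambda(\mu)\geq2^d$. There are $\xi^*\in\{-1,1\}^{\cI}$ and $\varepsilon>0$ such that, for $\xi=\xi^*$ and all large $J$,
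$$\sum_{F\in\cF_J}2^{\theta v_F}\gtrsim Z_J(\mu).$$
Here $\cF_J$ is the set of interior faces normal to the first axis with $v_F\geq\varepsilon J$.
\end{itemize}
\end{lemma}

\begin{proof}
Index the children of a cube by $\omega\in\{0,1\}^d$. The wavelet of type $\eta$ on this cube equals $(-1)^{\eta\cdot\omega}$ on the child $\omega$. For $|\zeta_\eta|\leq1$ we claim
$$\sum_{\omega:\,\omega_1=0}2^{\theta\sum_{\eta\neq0}\zeta_\eta(-1)^{\eta\cdot\omega}}\leq\Lambda(\mu).$$
Indeed, the sum of a character over a subgroup is nonnegative, so the left-hand side is a power series in $\zeta$ with nonnegative coefficients. It is largest if all $\zeta_\eta=1$. Then the inner sum is $2^d-1$ for $\omega=0$ and $-1$ otherwise, which gives equality. By symmetry the bound holds for the children along any face.

For a cube $R$ of level $j\leq J$, let $u_R$ be the part of \eqref{eq:u} formed by the terms with $\eta\neq0$ supported in $R$. Sum $2^{\pm\theta u_R}$ over the cubes of level $J$ in $R$ which lie along a given face of $R$. By induction the result is at most $\Lambda(\mu)^{J-j}$. Equality holds for the plus sign and the face with minimal $t_1$ if all coefficients of $u_R$ equal one.

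Each interior face $F$ lies between two children $R'$, $R''$ of a cube of some level $i<J$, and there are $\cO(2^{id})$ such pairs. The levels below $i$ do not jump across $F$, and level $i$ contributes a bounded amount. Evaluating on the two cubes adjacent to $F$, we get $2^{\theta|v_F|}\lesssim2^{\theta|u_{R'}|}+2^{\theta|u_{R''}|}$. So each pair contributes $\cO(\Lambda(\mu)^{J-i})$. In the same way the boundary faces contribute $\cO(\Lambda(\mu)^J)$. This proves (i).

For (ii) let $\xi^*_\lambda:=-1$ if $\eta_1=0$ and $\psi_\lambda$ is supported in $\{t_1\leq1/2\}$, and let $\xi^*_\lambda:=1$ otherwise. Put $\varepsilon:=\min\{1/\theta,1/3\}$. Apart from level zero, $u$ is odd with respect to the hyperplane $t_1=1/2$. For faces in this hyperplane we therefore have $v_F=u_R+\cO(1)$, where $R$ is the cube of level one to the right of $F$. By the equality case, the sum of $2^{\theta v_F}$ over these faces is of order $\Lambda(\mu)^J$. Those with $v_F<\varepsilon J$ contribute at most $2^{Jd}$. This settles the case $\Lambda(\mu)>2^d$.

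If $d\geq2$, then $\theta>1$ and $\Lambda(\mu)>2^d$. So $\Lambda(\mu)=2^d$ implies $d=\theta=1$ and $\xi^*\equiv1$. At the midpoint of an interval of level $i$ we then have $v_F=J-i-2$. For large $J$ the midpoints with $i\leq J/2$ belong to $\cF_J$, and their contribution is of order $J2^J\asymp Z_J(\mu)$.
\end{proof}

The next proposition is the main step. It closes all jumps at once without exceeding the bound $\mu$ for the coefficients.

\begin{proposition}\label{pr:upper}
For all $\xi\in[-1,1]^{\cI}$, $J\in\N$ and $\mu>0$ there is $g\in C_c^\infty(\Omega)$ with
$$c_\lambda(g)=\xi_\lambda\ \text{ for }|\lambda|<J,\qquad|c_\lambda(g)|\leq\mu\ \text{ for }|\lambda|\geq J,\qquad\|g\|_{H^a}\lesssim\Gamma_J(\mu).$$
The constant is uniform for $\mu$ in compact subsets of $(0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a profile.} For a dyadic interval $I$ let $c_I$ denote the Haar coefficient, that is, half the difference of the means over the two halves of $I$. Take $b_0\in C^\infty([0,\infty))$ with support in $[0,1)$, equal to one near zero, and with $|b_0|\leq1$ and $\int b_0=0$. The coefficient $c_I(b_0(2^m\cdot))$ vanishes if $2^m|I|>1$ and is $\cO(2^m|I|)$ otherwise. Hence all coefficients of $b_1:=\frac1n\sum_{m=1}^nb_0(2^m\cdot)$ are $\cO(1/n)$. Define
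$$b(t):=\begin{cases}1,&0\leq t\leq\frac12,\\-1+2b_1(2t-1)+b_1(2-2t),&\frac12\leq t\leq1,\\0,&t\geq1.\end{cases}$$
This function is smooth, has its support in $[0,1)$, and satisfies $|b|\leq3$, $\int b=0$ and $c_{[0,1]}(b)=1$. We fix $n$ such that $|c_I(b)|\leq4^{-d}$ for all $I\subseteq[\frac12,1]$.

\emph{Step 2: smoothing at one scale.} Each cube of level $J+1$ has exactly one vertex $z$ in $2^{-J}\Z^d$. Let $\Delta_iu$ be half the difference of $u$ and its reflection in the hyperplane $t_i=z_i$, and let $\Delta_B:=\prod_{i\in B}\Delta_i$. For $t$ in this cube and $l>J$ set
$$\cS_lu(t):=\sum_{B\subseteq\{1,\ldots,d\}}(-1)^{|B|}\Delta_Bu(t)\prod_{i\in B}b(2^l|t_i-z_i|),\qquad W_l:=\cS_lu-u.$$
For $d=1$ this replaces each jump by a smooth transition. Near the jump the transition equals the mean of the one-sided values, which is zero at the boundary. For general $d$, $\cS_l$ is the tensor product of these univariate operators. Hence $\cS_lu\in C_c^\infty(\Omega)$. Also, $\cS_lu$ does not change if $u$ is regarded as a step function on a finer dyadic grid of level less than $l$.

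For a cube $R$ of level $J$, let $v_R$ be one plus the maximum of $|v_F|$ over the faces which share a vertex with $R$. For $B\neq\emptyset$ the function $\Delta_Bu$ is constant on the children of $R$ and bounded there by $v_R$. We record three properties.
\begin{itemize}
\item[(a)] Inside $R$, the function $W_l$ is supported within distance $2^{-l}$ of $\partial R$. Its derivatives of order $n=0,\ldots,M$ are $\cO(v_R2^{nl})$.
\item[(b)] $W_l$ has mean zero on every cube of level $l$.
\item[(c)] If $\psi_\lambda$ is supported in $R$, then $|c_\lambda(W_l)|\leq v_R$, and $c_\lambda(W_l)\neq0$ for at most one $l$.
\end{itemize}
The first two are immediate. By (b) it suffices to consider $|\lambda|\geq l$ in (c). Only sets $B\supseteq B_\eta:=\{i:\eta_i=1\}$ contribute to the coefficient. If $|\lambda|=l$, then $\int b=0$ leaves only $B=B_\eta$, and the bound follows. If $|\lambda|>l$, fix $i\in B_\eta$. The $i$-th factor contributes at most $4^{-d}$ and each other factor at most $3$, so
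$$|c_\lambda(W_l)|\leq v_R\sum_{B\ni i}4^{-d}3^{|B|-1}\leq v_R.$$
In both cases a nonzero coefficient requires that, for $i\in B_\eta$, the maximum of $|t_i-z_i|$ on the support of $\psi_\lambda$ lies in $(2^{-l-1},2^{-l}]$. This determines $l$.

\emph{Step 3: averaging over scales.} Let $p_m:=\mu(1-2^{-m/2})$ for $m\geq0$, and let $m_0\in\N$ be a constant chosen below. For a grid point $z\in2^{-J}\Z^d\cap\overline\Omega$ let $v_z$ be the largest $v_R$ among the cubes $R$ with vertex $z$. Let $n_z$ be the first integer with $\sum_{m=m_0}^{n_z}p_m\geq v_z$. Then $n_z\leq v_z/\mu+m_0+4$. Put
$$p_{z,m}:=p_m\Big/\sum_{m'=m_0}^{n_z}p_{m'}\quad\text{for }m_0\leq m\leq n_z,$$
and $p_{z,m}:=0$ otherwise. Choose a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer shifts sum to one, and define
$$\omega_m:=\sum_zp_{z,m}\,\chi(2^J(\cdot-z)),\qquad\tilde g:=\sum_m\omega_m\cS_{J+m}u\in C_c^\infty(\Omega).$$
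On $\Omega$ we have $\sum_m\omega_m=1$ and thus $\tilde g=u+\sum_m\omega_mW_{J+m}$. On each cube $R$ of level $J$,
$$0\leq v_R\,\omega_m\leq p_m,\qquad v_R|\nabla\omega_m|\lesssim\mu2^J.$$
By (a) and (b), the mean of $\omega_mW_{J+m}$ on any cube of level $J+m$ is $\cO(\mu2^{-m})$.

Let $|\lambda|=J+k$ with $k\geq0$. For $m>k$ the last observation gives $c_\lambda(\omega_mW_{J+m})=\cO(\mu2^{-m})$. For $m\leq k$ we freeze $\omega_m$ at a point $t_0$ of the support of $\psi_\lambda$ and get
$$c_\lambda(\omega_mW_{J+m})=\omega_m(t_0)c_\lambda(W_{J+m})+\cO(\mu2^{-k}).$$
Property (c) and the monotonicity of $p_m$ now yield
$$|c_\lambda(\tilde g)|\leq p_k+C\mu\sum_{m\geq m_0}2^{-\max\{m,k\}}\leq p_k+C'\mu2^{-m_0/2}2^{-k/2}.$$

The mean of $\tilde g-u$ on $R$ is $\cO(\mu2^{-m_0})$. Fix a function in $C_c^\infty((0,1)^d)$ with mean one, rescale it to $R$, multiply it by this mean, and subtract it from $\tilde g$. Doing so for all $R$ defines $g$. Then $g-u$ has mean zero on all cubes of level $J$, so $c_\lambda(g)=\xi_\lambda$ for $|\lambda|<J$. The coefficients of level $J+k$ have changed by $\cO(\mu2^{-m_0-k})$. All constants in this step depend only on $d$ and on the fixed functions. For a sufficiently large $m_0$ we therefore have $|c_\lambda(g)|\leq p_k+\mu2^{-k/2}=\mu$.

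\emph{Step 4: the norm.} Clearly $\|g-\tilde g\|_{H^a}\lesssim2^{aJ}$. Write
$$\tilde g=\cS_{J+1}u+\sum_{l\geq1}U_l,\qquad U_l:=\Bigl(\sum_{m>l}\omega_m\Bigr)(\cS_{J+l+1}u-\cS_{J+l}u).$$
Since $v_z\sum_{m>l}p_{z,m}\leq\mu(n_z-l)_+$, property (a) gives
$$\|U_l\|_{H^n}^2\lesssim4^{n(J+l)}\,2^{-Jd-l}\sum_z(n_z-l)_+^2,\qquad n\in\{0,M\}.$$
Using Lemma~\ref{le:scales}(i), $a>1/2$, and Lemma~\ref{le:jumps}(i), we find
\begin{align*}
\Bigl\|\sum_lU_l\Bigr\|_{H^a}^2&\lesssim2^{(2a-d)J}\sum_z\sum_{l\geq1}2^{(2a-1)l}(n_z-l)_+^2\\
&\lesssim2^{(2a-d)J}\sum_z2^{\theta v_z}\lesssim2^{(2a-d)J}\sum_F2^{\theta|v_F|}\lesssim\Gamma_J(\mu)^2.
\end{align*}
Finally, split $u=\sum_{j<J}u_j$ into levels. Each $u_j$ is a step function of level $j+1$ bounded by $2^d$. Property (a) for this coarser grid and interpolation show
$$\|\cS_{j+2}u_j\|_{H^a}\lesssim2^{aj},\qquad\|\cS_{l+1}u_j-\cS_lu_j\|_{H^a}\lesssim2^{al+(j-l)/2}\quad(l\geq j+2).$$
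Summation over $l\leq J$ gives $\|\cS_{J+1}u_j\|_{H^a}\lesssim2^{aJ+(j-J)/2}$. Hence $\|\cS_{J+1}u\|_{H^a}\lesssim2^{aJ}\leq\Gamma_J(\mu)$.
\end{proof}

For the converse estimate we place thin dipoles on the faces with large jumps.

\begin{proposition}\label{pr:lower}
Let $\mu$, $\xi^*$ and $\varepsilon$ be as in Lemma~\ref{le:jumps}(ii). For all large $J$ and all $k\in\N_0$ there is $w=w^{(J,k)}\in\ell^1$ with
$$\la\xi^*,P_Jw\ra-\mu\|Q_Jw\|_1\geq1-2k,\qquad\|Aw\|_Y\lesssim\frac{2^{-(a-1/2)k}}{\Gamma_J(\mu)}.$$
The part $P_Jw$ does not depend on $k$. It satisfies $\la\xi^*,P_Jw\ra\geq2\varepsilon J$ and has $\ell^1$-norm at most $2^{d+1}$ on each level.
\end{proposition}

\begin{proof}
For a face $F=\{z\}\times F'\in\cF_J$ and $m\geq J$ let
$$f_{F,m}(t):=2^{J(d-1)+m}\bigl(\one_{(z,z+2^{-m})}-\one_{(z-2^{-m},z)}\bigr)(t_1)\,\one_{F'}(t_2,\ldots,t_d).$$
The function $f_{F,J}$ is the difference of the $L^1$-normalized indicators of two cubes of level $J$. Its coefficient sequence lives on the levels below $J$ and has norm at most $2^{d+1}$ on each of them. The pairing of this sequence with $\xi^*$ is $\la u,f_{F,J}\ra=2v_F$. The coefficient sequence of $f_{F,m+1}-f_{F,m}$ lives on level $m$ and has norm $2$.

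Apply the claim concerning \eqref{eq:func} with $d=N=1$. It shows that $\one_{(0,1)}-\one_{(-1,0)}$ acquires $M$ vanishing moments if we add a fixed combination of Haar functions on the $M$ unit intervals to the right of zero, or on those to the left. We make this modification, rescaled to level $m$, in the first factor of $f_{F,m}$. For large $J$ there is room for it in $\Omega$ on at least one side. It adds coefficients of level $m$ whose norm is bounded by a constant $C_0$.

Choose $k_0\in\N$ with $\mu(2k_0-C_0)\geq1$. Let $w_F$ be the coefficient sequence of the modified function for
$$m=m_F:=J+\lfloor v_F/\mu\rfloor-k_0+k,$$
which is at least $J$ for large $J$. Then $\|Q_Jw_F\|_1\leq2(m_F-J)+C_0$, and hence $\la\xi^*,P_Jw_F\ra-\mu\|Q_Jw_F\|_1\geq1-2k$. Put
$$w:=\sum_{F\in\cF_J}\pi_Fw_F,\qquad\pi_F:=\frac{2^{\theta v_F}}{Z},\qquad Z:=\sum_{F\in\cF_J}2^{\theta v_F}.$$
As this is a convex combination, only the bound for $Aw$ remains to be shown.

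Cut $Lw_F$ along the dyadic subcubes of $F'$ of side length $2^{-m_F}$. Each piece is orthogonal to $\Pi$ and is located at its own face of level $m_F$. The squared $L^2$-norms of the pieces add up to $\cO(2^{J(d-1)+m_F})$. By \eqref{eq:op} and Lemma~\ref{le:scales}(ii),
$$\|Aw\|_Y^2\lesssim\sum_F\pi_F^2\,2^{J(d-1)-(2a-1)m_F}\lesssim2^{(d-2a)J-(2a-1)k}\sum_F\pi_F^22^{-\theta v_F}.$$
The last sum equals $1/Z\lesssim1/Z_J(\mu)$.
\end{proof}

\begin{theorem}\label{th:gamma}
We have $\gamma_J(\mu)\lesssim\Gamma_J(\mu)$, uniformly for $\mu$ in compact subsets of $(0,\infty)$. For each $\mu\in(0,1]$ we have $\gamma_J(\mu)\asymp\Gamma_J(\mu)$ as $J\to\infty$.
\end{theorem}

\begin{proof}
Take $g$ from Proposition~\ref{pr:upper} with $\xi=\operatorname{sgn}x$. Then $\|P_Jx\|_1\leq\la Lx,g\ra+\mu\|Q_Jx\|_1$, and \eqref{eq:op} gives the upper bound. For the lower bound insert $w^{(J,0)}$ into \eqref{eq:gamma} if $\Lambda(\mu)\geq2^d$, and $z^{(J)}$ from \eqref{eq:flat} otherwise.
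\end{proof}

\begin{remark}
Condition~4 of \cite{FG18} requires, for each sign pattern on the first $n$ indices, an element $f\in Y^*$ of norm at most $\gamma_n$ such that $A^*f$ reproduces the pattern and is bounded by $\mu$ elsewhere. For $n=2^{Jd}$ this implies \eqref{eq:gamma}. Conversely, Proposition~\ref{pr:upper}, \eqref{eq:op} and the Hahn--Banach theorem provide such $f$ with norm $\cO(\Gamma_J(\mu))$. For the integration operator the best constants thus satisfy
$$\gamma_n\asymp n^{\frac12+\frac1{2\mu}},\qquad n=2^J,\quad0<\mu<1.$$
So $\mu$ does change the order of growth, which answers the question in \cite{FG18}.
\end{remark}

We come to the convergence rates. Put
$$\bar a:=a-\frac d2+\frac12\log_2\Bigl(2^{(2^d-1)(2a-1)}+(2^{d-1}-1)2^{1-2a}\Bigr).$$
If $a>1$, then $\Lambda(1)>2^d$, $\bar a>a$ and $\Gamma_J(1)\asymp2^{\bar aJ}$. The cases $a\leq1$ occur only for $d=1$. For $a=1$ we have $\bar a=1$ and $\Gamma_J(1)\asymp2^J\sqrt J$.

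\begin{theorem}\label{th:crit}
Let $s>0$. The best worst case error of any method on $\cM_s$ is of order $\delta^{s/(s+a)}$. For $\ell^1$-regularization we have, as $\delta\to0$,
$$\sup_{\xdag\in\cM_s}E^\pm(\xdag,\delta)\asymp\begin{cases}\delta^{\frac s{s+a}},&a<1,\\[1mm]\delta^{\frac s{s+1}}\bigl(\log\frac1\delta\bigr)^{1+\frac s{2s+2}},&a=1,\\[1mm]\delta^{\frac s{s+\bar a}}\log\frac1\delta,&a>1.\end{cases}$$
For $a\geq1$ this order is attained at a single $\xdag\in\cM_s$ for all small $\delta$.
\end{theorem}

\begin{proof}
\emph{The optimal rate.} Choose $\mu$ so large that $\Lambda(\mu)<2^d$. If $x,\xdag\in\cM_s$ both fit the data up to $\delta$, then \eqref{eq:gamma} gives $\|x-\xdag\|_1\lesssim2^{-sJ}+2^{aJ}\delta$ for all $J$. Together with Remark~\ref{re:flat} this proves the first assertion.

\emph{Upper bounds.} For $h:=\xad-\xdag$ and $\xdag\in\cM_s$ the triangle inequality gives
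\begin{equation}\label{eq:split}
\|\xdag\|_1-\|\xad\|_1\leq\|P_Jh\|_1-\|Q_Jh\|_1+2^{1-sJ}.
\end{equation}
Combining this with \eqref{eq:dp} and \eqref{eq:gamma}, we obtain for $\mu<1$
$$E^+(\xdag,\delta)\leq\frac2{1-\mu}\bigl(2^{1-sJ}+(1+\tau)\delta\,\gamma_J(\mu)\bigr).$$
If $a<1$, any $\mu\in(2a-1,1)$ yields the stated rate. The lower bound for this case is in Remark~\ref{re:flat}.

From now on let $a\geq1$. Put
$$\Phi(\delta):=\delta^{\frac s{s+\bar a}}\ \text{ if }a>1,\qquad\Phi(\delta):=\Bigl(\delta\sqrt{\log\tfrac1\delta}\Bigr)^{\frac s{s+1}}\ \text{ if }a=1.$$
The asserted rate is $\Phi(\delta)\log\frac1\delta$. The numbers $\delta_J:=2^{-sJ}/\Gamma_J(1)$ satisfy $\delta_{J+1}\asymp\delta_J$, $\Phi(\delta_J)\asymp2^{-sJ}$ and $\log(1/\delta_J)\asymp J$. Choose $J$ with $\delta_J\asymp\delta$ and take $\mu=1-1/J$. Then $\Lambda(\mu)\leq(1+C/J)\Lambda(1)$, so $\Gamma_J(\mu)\lesssim\Gamma_J(1)$, and the upper bound follows.

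\emph{Lower bounds.} Use Proposition~\ref{pr:lower} with $\mu=1$, valid for $J\geq J_0$, and define
\begin{equation}\label{eq:xdag}
\xdag_\lambda:=c\,\xi^*_\lambda\sum_{J\geq J_0}2^{-sJ}\bigl|[P_Jw^{(J,0)}]_\lambda\bigr|.
\end{equation}
Level $j$ of $\xdag$ has norm $\cO(c2^{-sj})$, so $\xdag\in\cM_s$ for a small $c>0$. Let $w=w^{(J,k)}$ and $t=c2^{-sJ}$. For $|\lambda|<J$ we have $\xi^*_\lambda\xdag_\lambda\geq t|w_\lambda|$ and hence $|\xdag_\lambda-tw_\lambda|=|\xdag_\lambda|-t\xi^*_\lambda w_\lambda$. Consequently,
\begin{equation}\label{eq:descent}
\|\xdag-c2^{-sJ}w^{(J,k)}\|_1\leq\|\xdag\|_1-c2^{-sJ}(1-2k).
\end{equation}
Taking $k=0$, we find a constant $c_1>0$ and, for each small $\rho>0$, an element $x(\rho)$ with
$$\|Ax(\rho)-A\xdag\|_Y\leq\rho,\qquad\|x(\rho)\|_1\leq\|\xdag\|_1-c_1\Phi(\rho).$$

Let $\delta\leq\rho_0$, where $\rho_0$ is a small constant fixed below, and let $\yd:=Ax(\delta)$. Take any minimizer for any $\alpha$ and put $\rho:=\max\{\delta,\frac12\|A\xad-\yd\|_Y\}$. The residual of $x(\min\{\rho,\rho_0\})$ is zero if $\rho=\delta$, and it is at most $2\rho$ otherwise. So \eqref{eq:min} applies to this element. If $\rho>\rho_0$, the error is therefore at least $c_1\Phi(\rho_0)$, and we are done.

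Let $\rho\leq\rho_0$. Then $\|\xdag\|_1-\|\xad\|_1\geq c_1\Phi(\rho)$ and $\|Ah\|_Y\leq3\rho$. We use \eqref{eq:split} and \eqref{eq:gamma}, now with $\mu=1+K/J$ for $1\leq K\leq J$, and get
\begin{equation}\label{eq:log}
c_1\Phi(\rho)\leq\frac KJ\|h\|_1+C\rho\,\Gamma_J(1+K/J)+2^{1-sJ}.
\end{equation}
Let $J$ be minimal with $2^{1-sJ}\leq c_1\Phi(\rho)/3$. Then $J\asymp\log\frac1\rho$ and $\rho\,\Gamma_J(1)\lesssim\Phi(\rho)$. We have $\Lambda(1+K/J)\leq2^{-c_2K/J}\Lambda(1)$ with a constant $c_2>0$, and $(\Lambda(1)/2^d)^l$ is nondecreasing in $l$. Chebyshev's sum inequality thus gives
$$\frac{Z_J(1+K/J)}{Z_J(1)}\leq\frac1{J+1}\sum_{l=0}^J2^{-c_2Kl/J}\lesssim\frac1K.$$
Fix $K$ so large that the middle term in \eqref{eq:log} is at most $c_1\Phi(\rho)/3$. Then fix $\rho_0$ so small that $J\geq K$ and that $\Phi(\rho)\log\frac1\rho$ increases on $(0,\rho_0]$. We conclude
$$\|h\|_1\gtrsim\Phi(\rho)\log\tfrac1\rho\geq\Phi(\delta)\log\tfrac1\delta.$$
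As $\alpha$ was arbitrary, this is the lower bound for $E^-(\xdag,\delta)$.
\end{proof}

The loss grows quickly with the dimension. For $a=2$ the effective order $\bar a$ equals $3$ if $d=1$, is about $5.5$ if $d=2$, and is about $11$ if $d=3$. In the proof we had to let $\mu$ tend to one. Indeed, no single variational inequality gives the correct exponent.

\begin{corollary}
Let $a\geq1$ and let $\xdag$ be given by \eqref{eq:xdag}. Suppose that \eqref{eq:vi} holds for all $x\in\ell^1$ with some $\beta>0$ and with $\varphi$ replaced by a function which is $\cO(\delta^\vartheta)$ as $\delta\to0$. Then $\vartheta<s/(s+\bar a)$.
\end{corollary}

\begin{proof}
Insert $x=\xdag-c2^{-sJ}w^{(J,k)}$ with $k=\lfloor\beta\varepsilon J\rfloor$. By \eqref{eq:descent} and $\|w^{(J,k)}\|_1\geq2\varepsilon J$ we have $\beta\|x-\xdag\|_1-\|x\|_1+\|\xdag\|_1\geq c2^{-sJ}$. On the other hand, $\|Ax-A\xdag\|_Y\lesssim2^{-(s+\bar a+(a-1/2)\beta\varepsilon)J}$. Now let $J\to\infty$.
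\end{proof}

\begin{remark}
For $a<1$ the method is order optimal on $\cM_s$, but the conclusion of Theorem~\ref{th:main} still fails. To see this, carry out the construction of Proposition~\ref{pr:lower} with $\mu=1$, $\xi^*\equiv1$ and the single face $F=\{1/2\}$. Then $v_F=J-2$ and $\|Aw^{(J,0)}\|_Y\lesssim2^{-(2a-1)J}$. The element \eqref{eq:xdag} has at most two nonzero entries on level $j$, each of size $\cO(2^{-sj})$. So $\varphi(\delta)\lesssim\delta^{s/(s+a-1/2)}$, whereas \eqref{eq:descent} and \eqref{eq:min} give $E^-(\xdag,\delta)\gtrsim\delta^{s/(s+2a-1)}$. In setting (H) the conclusion of Theorem~\ref{th:main} therefore holds if and only if $r>0$.
\end{remark}

\section{Conclusions}

For finitely smoothing operators, the regularity which a wavelet needs in $\ell^1$-regularization is determined by the weights of the penalty. Above the threshold $r=-\sigma$ every coefficient sequence is recovered at exactly the rate of the diagonal model, however strongly the operator smoothes. Below the threshold convergence fails. At the threshold the Haar basis leads to new exponents, which reflect the number of levels needed to close a jump.

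We have not treated the limiting case $r=-\sigma$ for wavelets other than the Haar wavelet. Random noise and infinitely smoothing operators are also not covered.

\begin{thebibliography}{99}

\bibitem{BFH13} M.~Burger, J.~Flemming, and B.~Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. \emph{Inverse Problems}, 29:025013, 2013.

\bibitem{Dau92} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, Philadelphia, 1992.

\bibitem{DDD04} I.~Daubechies, M.~Defrise, and C.~De~Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.}, 57:1413--1457, 2004.

\bibitem{Don95} D.~L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.}, 2:101--126, 1995.

\bibitem{Fab10} G.~Faber. \"Uber die Orthogonalfunktionen des Herrn Haar. \emph{Jahresber. Deutsch. Math.-Verein.}, 19:104--112, 1910.

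\bibitem{FG18} J.~Flemming and D.~Gerth. Injectivity and weak$^*$-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. \emph{J. Inverse Ill-Posed Probl.}, 26:85--94, 2018. Numbering as in arXiv:1701.03460.

\bibitem{FH15} J.~Flemming and M.~Hegland. Convergence rates in $\ell^1$-regularization when the basis is not smooth enough. \emph{Appl. Anal.}, 94:464--476, 2015.

\bibitem{FHV16} J.~Flemming, B.~Hofmann, and I.~Veseli\'c. A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity. \emph{J. Inverse Ill-Posed Probl.}, 24:139--148, 2016.

\bibitem{GZ97} N.~K. Govil and R.~A. Zalik. Perturbations of the Haar wavelet. \emph{Proc. Amer. Math. Soc.}, 125:3363--3370, 1997.

\bibitem{HM19} T.~Hohage and P.~Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. \emph{Inverse Problems}, 35:065005, 2019.

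\bibitem{MH21} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. \emph{Numer. Math.}, 149:341--374, 2021.

\bibitem{Nat86} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner, Stuttgart, 1986.

\bibitem{Pet00} P.~Petrushev. Bases consisting of rational functions of uniformly bounded degrees or more general functions. \emph{J. Funct. Anal.}, 174:18--75, 2000.

\bibitem{PRBS17} Z.~Purisha, J.~Rimpel\"ainen, T.~Bubba, and S.~Siltanen. Controlled wavelet domain sparsity in X-ray tomography. arXiv:1703.09798, 2017.

\bibitem{RBHR26} A.~Rastogi, T.~A. Bubba, T.~Helin, and L.~Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468, 2026.

\end{thebibliography}

\end{document}
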